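# Deterministic Sparse Fourier Transform for Continuous Signals with Optimal Dependence on the Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Fourier transform recovers a signal with $k$ frequencies from a few noisy samples. For continuous signals whose frequencies lie on a grid of spacing $\eta$ in $[-F,F]$, Li, Song and Xie gave a deterministic algorithm with $O(k^2\log k\log^2(F/\eta))$ samples. We remove both squares. Our deterministic algorithms read $k^{1+o(1)}\log(F/\eta)$ samples, where the factor $k^{o(1)}$ depends on $k$ alone. They recover every coefficient to within a constant times the noise amplitude in $k^{3/2+o(1)}\operatorname{polylog}(F/\eta)$ time, and they reach the optimal order of $\ell_1$ error in $k^{1+o(1)}\operatorname{polylog}(F/\eta)$ time. We also show that $\Omega(k\log(F/\eta)/\log^2k)$ samples are necessary. The sample complexity is therefore determined up to $k^{o(1)}$ for every sparsity and every bandwidth.

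## 1. Introduction

The fast Fourier transform computes a spectrum of size $N$ in $O(N\log N)$ operations. When only $k\ll N$ coefficients matter, one can hope to read a small part of the signal and to run in time sublinear in $N$. This is the *sparse Fourier transform* problem.

Randomized algorithms with cost nearly linear in $k$ exist in two settings: (i) for discrete signals (Hassanieh et al., 2012), and (ii) for continuous signals (Price & Song, 2015). Random sampling also achieves a single factor of $\log N$. Haviv & Regev (2016) obtain uniform recovery from $O(k\log^2k\log N)$ random samples. Cheraghchi & Lyu (2026) recover each fixed signal from $O(k\log k\log N)$ random samples in $\operatorname{poly}(k\log N)$ time, in every dimension. The power of $\log N$ matters because $\log N$ grows linearly with the dimension.

Deterministic algorithms lose in both parameters. The sublinear-time algorithms of Iwen (2013), Li & Nakos (2020) and Li, Song & Xie (2025) use at least $k^2\log^2N$ samples. For the Walsh–Hadamard transform, Cheraghchi & Indyk (2017) obtain $k^{1+\alpha}(\log N)^{2/\alpha+O(1)}$. For unrestricted measurement matrices, Kümmerle & Mixon (2026) construct restricted isometries with $k^{3/2+o(1)}$ rows.

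This paper shows that giving up randomness costs only a factor $k^{o(1)}$ in the number of samples, independently of the bandwidth.

### 1.1. Problem Formulation

We use the model of Li, Song & Xie (2025), and also allow spectra that are only approximately sparse.

**Definition 1.1** (Signal and noise). *Let $\mathcal F:=\eta\mathbb Z\cap[-F,F]$, $N:=|\mathcal F|$ and $T\ge1/\eta$. For $t\in[0,T]$ we may query*

$$x(t)=\sum_{f\in\mathcal F}v_fe^{2\pi\mathbf ift}+g(t),$$

*where $v\in\mathbb C^{\mathcal F}$ and $g$ is any function with $|g(t)|\le\epsilon$.*

The $(C,\xi)$-noise of that paper satisfies this definition with $\epsilon=(\frac CT\int_0^T|g|^2+\xi)^{1/2}$.

### 1.2. Our Result

**Theorem 1.2** (Main result, informal version of Theorem 3.6). *Let $v$ be $k$-sparse. From a fixed set of $k^{1+o(1)}\log N$ samples, one can deterministically compute an $O(k)$-sparse $z$ with either of the following guarantees, up to an additive $\|v\|_1/\operatorname{poly}(N)$:*

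- *$\|v-z\|_1=O(\sqrt k\,\epsilon)$, in time $k^{1+o(1)}\operatorname{polylog}N$;*
- *$\|v-z\|_\infty=O(\epsilon)$, in time $k^{3/2+o(1)}\operatorname{polylog}N$.*

*Each guarantee requires $\Omega(k\log N/\log^2k)$ samples (Theorem C.1).*

| Deterministic algorithm | Samples | Time |
|---|---|---|
| Iwen (2013) | $k^2\log^4N$ | $k^2\log^4N$ |
| Li & Nakos (2020), discrete | $k^2\log N$ | $Nk\log^2N$ |
| Li & Nakos (2020), discrete | $k^2\log^2N$ | $k^2\log^3N$ |
| Li, Song & Xie (2025) | $k^2\log k\log^2N$ | $k^2\log k\log^3N$ |
| This paper, $\ell_1$ error | $k^{1+o(1)}\log N$ | $k^{1+o(1)}\operatorname{polylog}N$ |
| This paper, $\ell_\infty$ error | $k^{1+o(1)}\log N$ | $k^{3/2+o(1)}\operatorname{polylog}N$ |

Three remarks make the comparison with Li, Song & Xie precise.

**The error.** Their Theorem 3.12 states the bound $O(\|v\|_1/k+\epsilon\log k/k)$ for each coefficient. No algorithm can attain this noise term. The observation $x\equiv3$ arises both from $v_0=1$, $g\equiv2$ and from $v_0=2$, $g\equiv1$, so an error of order $\epsilon$ is unavoidable. We attain that order, and we replace $\|v\|_1/k$ by $\|v\|_1/\operatorname{poly}(N)$. Our $\ell_1$ error is also optimal, because a Rudin–Shapiro polynomial with $k$ coefficients of size $\Theta(\epsilon/\sqrt k)$ can be cancelled by the noise.

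**The quadratic lower bound.** The $\Omega(k^2)$ bound quoted there concerns $\ell_\infty/\ell_1$ recovery of spectra with an arbitrary tail. It does not apply to $k$-sparse spectra with bounded noise. For that stronger task, Theorem 3.6 uses $k^{2+o(1)}\log N$ samples.

**The running time.** Our $\ell_\infty$ algorithm, like theirs, has a signal-independent preprocessing step of $\operatorname{poly}(N)$ time. Our $\ell_1$ algorithm has none. The exponent of $\log N$ in our running times is a large absolute constant, so the time improves only when $k$ exceeds a fixed power of $\log N$. The sample bound improves for all $k$.

## 2. Preliminaries

Section 2.1 fixes notation. Sections 2.2, 2.3 and 2.4 define hashes, filters and measurements. Section 2.5 states the results we use from other papers.

### 2.1. Notations

We write $e(\theta):=e^{2\pi\mathbf i\theta}$ and $[n]:=\{0,\dots,n-1\}$. Logarithms are binary. For $\theta\in\mathbb R^m$, $\|\theta\|_\circ$ is the $\ell_\infty$ distance from $\theta$ to $\mathbb Z^m$. The vector $H_k(v)$ keeps the $k$ largest entries of $v$, and $v_{-k}:=v-H_k(v)$. Lists may have repetitions, and averages over lists are uniform. Complex medians are taken separately in the real and imaginary parts. The letter $C$ denotes absolute constants.

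We assume $2\le k\le N$ and put

$$\kappa:=\max\{\kappa_0,\lceil\log4k\rceil\},$$

where $\kappa_0$ is a sufficiently large absolute constant. The symbol $\Lambda$ stands for any factor $2^{O(\kappa^{0.99})}=k^{o(1)}$. It may change from line to line and never depends on $N$.

After modulating the signal and rescaling time, we may assume $\mathcal F=[N]$. The noiseless signal then has period $1$, and sampling at $t\in\mathbb R$ means querying $t\bmod1$. Arithmetic, comparison, rounding, $e(\cdot)$ and $\arg$ have unit cost on signal values. Long integers are charged by bit length.

### 2.2. Hash Functions

**Definition 2.1** (Hashing). *Fix a dimension $m\le\kappa$ and an integer resolution $Q\ge2$, and let $B:=\kappa^3Q$. A hash $h=(\sigma,\xi)$ consists of a multiplier $\sigma\in\mathbb R^m$ and an offset $\xi\in\mathbb R$. It sends $f$ to the bucket*

$$h(f):=\operatorname{round}\big(B(f\sigma-\xi\mathbf 1)\big)\bmod B\in[B]^m.$$

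*The center of bucket $\beta$ is $c_\beta:=\beta/B+\xi\mathbf 1$, so $\|f\sigma-c_{h(f)}\|_\circ\le1/(2B)$.*

**Definition 2.2** (Near and separated). *Frequencies $f,f'$ are* near *under $\sigma$ if $\|(f-f')\sigma\|_\circ\le2/Q$. They are* separated *if $\|(f-f')\sigma\|_\circ>4/Q$.*

By the triangle inequality, a frequency is near at most one member of a pairwise separated set.

### 2.3. Filter Functions

**Definition 2.3** (Filter). *Let $\mu$ be the law of a sum of $3\kappa$ independent uniform points of $[Q]^m$. Let $G(\theta):=\mathbb E_{j\sim\mu}\,e(\langle j,\theta\rangle)$ and $\zeta:=2^{-3\kappa}$.*

The support of $\mu$ lies in $[3\kappa Q]^m$, and $|G|\le1$. Two further properties hold.

- If $\|\theta\|_\circ\ge1/Q$, then $|G(\theta)|\le\zeta$. This follows from $|\mathbb E_{a\in[Q]}e(a\theta_i)|\le1/(2Q\|\theta_i\|_\circ)$.
- If $\|\theta\|_\circ\le1/(2B)$, then $|G(\theta)|\ge1/2$. This follows from $|G(\theta)-1|\le6\pi m\kappa Q\|\theta\|_\circ$.

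In particular, $G_h(f):=G(f\sigma-c_{h(f)})$ has modulus at least $1/2$.

### 2.4. Measurement

Let $y(t)$ denote values of $\sum_fw_fe(ft)$, each supplied with error at most $\epsilon$. For a hash $h$ and a shift $t$, define

$$Y_{h,t}(\beta):=\mathbb E_{j\sim\mu}\big[y(t+\langle j,\sigma\rangle)\,e(-\langle j,c_\beta\rangle)\big].$$

One FFT computes these numbers for all $\beta$ from at most $B^m$ samples.

**Claim 2.4.** *We have $Y_{h,t}(\beta)=\sum_fw_fe(ft)G(f\sigma-c_\beta)+\nu_{h,t}(\beta)$ with $|\nu_{h,t}(\beta)|\le\epsilon$. For any set of at most $2^\kappa$ buckets whose centers are pairwise at least $1/Q$ apart, $\sum_\beta|\nu_{h,t}(\beta)|^2\le2\epsilon^2$.*

*Proof.* The term $\nu_{h,t}(\beta)$ is the inner product in $L_2(\mu)$ of the error, which has norm at most $\epsilon$, with the unit vector $e(\langle\cdot,c_\beta\rangle)$. For the given buckets, the Gram matrix of these vectors has off-diagonal entries of modulus at most $\zeta$. Its norm is therefore at most $1+2^\kappa\zeta\le2$. $\square$

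Each hash will come with a list $\mathcal T_h$ of shifts. Put

$$\operatorname{err}_h(f):=\Big(\mathbb E_{t\in\mathcal T_h}\big|Y_{h,t}(h(f))-w_fe(ft)G_h(f)\big|^2\Big)^{1/2}$$

and $\nu_h(f):=(\mathbb E_{t\in\mathcal T_h}|\nu_{h,t}(h(f))|^2)^{1/2}$. If $f'$ is not near $f$, then $\|f'\sigma-c_{h(f)}\|_\circ\ge1/Q$. Hence

$$\operatorname{err}_h(f)\le\sum_{f'\ne f,\ f'\text{ near }f}|w_{f'}|+\zeta\|w\|_1+\nu_h(f).\tag{1}$$

### 2.5. Tools from Previous Work

A $\lambda$-expander is a regular graph whose nontrivial normalized eigenvalues have modulus at most $\lambda$. If it has $n$ vertices and degree $d$, the number $E(S,S')$ of ordered edges from $S$ to $S'$ satisfies the mixing inequality

$$\big|E(S,S')-d|S||S'|/n\big|\le\lambda d\sqrt{|S||S'|}.\tag{2}$$

**Fact 2.5** (Expanders).

1. *(Gabber & Galil, 1981.) For every $q$, eight explicit permutations of $\mathbb Z_q^2$ define a $0.9$-expander. Its powers are $\lambda$-expanders of degree $\operatorname{poly}(1/\lambda)$.*
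2. *(Gillman, 1998.) In this graph, take a random walk with $d$ vertices and a uniform start. It spends half or more of its visits in a given set of density at most $1/25$ with probability at most $2^{1-\Omega(d)}$.*
3. *(Alon, 2021.) For each constant $\lambda>0$ there is a constant $d$ such that, for all large $n$, a simple $d$-regular $\lambda$-expander on $n$ vertices can be built in $\operatorname{poly}(n)$ time.*

**Fact 2.6** (Nisan, 1992). *For $R,W\ge2$ there is a map $\{0,1\}^\ell\to\{0,1\}^R$, with $\ell=O(\log^2(RW))$ and computable in $\operatorname{poly}(R\ell)$ time, with the following property. For every $a\in\mathbb Z_W^R$, replacing a uniform $c\in\{0,1\}^R$ by the image of a uniform seed changes the law of $\langle c,a\rangle\bmod W$ by at most $1/W$ in total variation.*

**Fact 2.7** (Goldreich, Ron & Sudan, 2000). *Let $p_1<\dots<p_s$ be primes and $0\le f<p_1\cdots p_r$. Then $f$ can be found in polynomial time from its residues if fewer than $(s-r)\frac{\log p_1}{\log p_1+\log p_s}$ of them are wrong.*

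In a simple graph, $\operatorname{vol}(W)$ is the sum of the degrees in $W$. Call $W$ an *$\alpha$-cluster* if at most $\alpha\operatorname{vol}(W)$ edges leave it and every $S\subseteq W$ satisfies

$$E(S,W\setminus S)\ge(r(1-r)-\alpha)\operatorname{vol}(W),\qquad r:=\operatorname{vol}(S)/\operatorname{vol}(W).$$

**Fact 2.8** (Larsen et al., 2016, Theorem 1). *For $\alpha\le1/(2\cdot10^6)$, a deterministic polynomial-time algorithm finds disjoint vertex sets such that, for every $\alpha$-cluster $W$, one of the sets $U$ has $\operatorname{vol}(U\triangle W)=O(\alpha)\operatorname{vol}(W)$.*

## 3. Technical Overview

Section 3.1 explains where earlier algorithms lose the two squares. Section 3.2 states our lemmas and derives the main theorem from them.

### 3.1. Summary of previous works

Li & Nakos (2020) and Li, Song & Xie (2025) choose hashes under which each *pair* of frequencies collides with probability $O(1/k)$. This takes $k\log N$ hashes with $k$ buckets each. They then read the whole frequency from each bucket, which multiplies the cost by a second $\log N$.

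Cheraghchi & Indyk (2017) observed that it suffices to isolate *most* members of each $k$-set. They did so with linear lossless condensers over $\mathbb F_2$.

**Obstacles to a single logarithm.** Time samples only implement hashes of the form $f\mapsto f\sigma\bmod1$, so finite-field condensers are not directly available. The number of hashes must also be linear in $\log N$, whereas condensers usually have polynomially many seeds. Finally, once $\log N$ hashes are in use, each bucket may reveal only $k^{o(1)}$ bits of its frequency.

### 3.2. Our techniques

#### 3.2.1. De-randomization

Our central construction is the following family.

**Lemma 3.1** (Isolating multipliers, proved in Appendix A). *Let $Q:=2^{\lceil\kappa^{0.03}\rceil}$. In $\Lambda\operatorname{polylog}N$ time one can construct a list $\Sigma_1$ of at most $\Lambda\log N$ multipliers in $\mathbb R^m$, with $m\le\kappa$ and $B^m\le\Lambda k$, that has the following property. For every $A\subseteq[N]$ with $|A|\le2^\kappa$, there are sets $Z_\sigma\subseteq A$ such that $A\setminus Z_\sigma$ is pairwise separated under $\sigma$ and*

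$$\mathbb E_{\sigma\in\Sigma_1}|Z_\sigma|=O(|A|/\kappa^2).$$

We encode $f$ by $O(\log N)$ points of the circle. Ta-Shma, Umans & Zuckerman (2007) showed that the advice in the reconstruction argument of Nisan & Wigderson (1994) and Trevisan (2001) is a lossless condenser. This advice only selects positions of the code, so it preserves linearity in $f$.

We apply that idea in many small steps, so that almost every seed bit halves the code length. We do this inside groups of $\operatorname{poly}(k)$ positions and join the groups in the manner of Alon, Edmonds & Luby (1995). The expander walk that joins them reuses the seed of the local steps. This makes the overhead independent of $N$.

For the $\ell_\infty$ guarantee we also need a pairwise family. It comes from the method of conditional expectations, as in Li & Nakos (2020).

**Lemma 3.2** (Scalar multipliers). *Let $p$ be prime, $\beta\in(0,1)$ and $J\ge\beta^{-1}\log p$. In $\operatorname{poly}(pJ)$ time one can find integers $a_1,\dots,a_J$ such that, for every integer $\Delta$ not divisible by $p$, at most $7\beta J$ indices have $\|a_j\Delta/p\|_\circ\le\beta$.*

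*Proof.* For a uniform $a\in\mathbb Z_p^*$, the event $\|a\Delta/p\|_\circ\le\beta$ has probability at most $2\beta p/(p-1)\le4\beta$. Let $n_\Delta$ count its occurrences so far. Choose each $a_j$ to minimize $\sum_{\Delta\in\mathbb Z_p^*}2^{n_\Delta}$. This sum grows by a factor of at most $1+4\beta$ per step. At the end, $n_\Delta\le\log p+J\log(1+4\beta)\le7\beta J$. $\square$

#### 3.2.2. Locating frequencies

Each bucket reports one code position, together with pointers to buckets of a constant number of other hashes. Clustering the pointer graph reassembles the frequency. Linking along an expander is due to Gilbert et al. (2017), and the clustering step is due to Larsen et al. (2016). We implement both with time shifts.

Fix a small absolute constant $c_0$ and let $c_1:=c_0/10$. Given a list $\mathcal H$ of hashes, let $\operatorname{err}^*(f)$ be the least $\lambda\ge0$ with $\Pr_{h\in\mathcal H}[\operatorname{err}_h(f)>\lambda]\le c_1$.

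**Lemma 3.3** (ESTIMATE, proved in Appendix B). *Let $\Sigma$ be a list of $D$ multipliers with $m\le\kappa$ and $B^m\le\Lambda k$. One can construct a list $\mathcal H$ of $\kappa^2D+O(\log N)$ hashes, each with at most $\Lambda$ shifts, such that:*

- *the average over $\mathcal H$ of any nonnegative function of the multiplier is at most twice its average over $\Sigma$;*
- *from the samples defining the $Y_{h,t}$, a deterministic procedure* ESTIMATE *returns a vector $u$ with $|u_f-w_f|\le1000\operatorname{err}^*(f)$ for every $f\in[N]$.*

*The construction and the procedure take $\Lambda DB^m\operatorname{polylog}N$ time.*

#### 3.2.3. Updating the residual

The current estimate must be subtracted from the samples to high precision, in a dimension $m$ that grows with $k$. We use the multimodular method of Kedlaya & Umans (2011) in transposed form. Ghosh et al. (2023) used the same method for numerical evaluation.

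**Lemma 3.4** (Evaluation, proved in Appendix B). *Let $\log d=\Theta(\kappa^{0.03})$ and $d^m\le\Lambda k$. Given a $k$-sparse $z$, a multiplier $\sigma\in\mathbb R^m$ and a shift $t$, the values $\sum_fz_fe(f(t+\langle j,\sigma\rangle))$ for all $j\in[d]^m$ can be computed to within $\delta\|z\|_1$ in $\Lambda k\operatorname{polylog}(N/\delta)$ time.*

The lemma also covers a one-dimensional progression of length at most $\Lambda k$. Write its index in base $d$ and use the multiplier $(\sigma,d\sigma,d^2\sigma,\dots)$.

#### 3.2.4. Recursive sparse recovery

Isolation bounds the total estimation error on every small set.

**Lemma 3.5** (Error on a small set). *Let $u$ be the output of* ESTIMATE *for $\Sigma_1$. For every $S\subseteq[N]$ with $|S|\le2k$,*

$$\sum_{f\in S}|u_f-w_f|\le C\big(\sqrt k\,\epsilon+\|w\|_1/\kappa\big).$$

*Proof.* Fix any $A\subseteq[N]$ of size $s$, where $1\le s\le2k$. Sort $[N]\setminus A$ by decreasing $|w_f|$ and cut it into blocks $T_1,T_2,\dots$ of size $s$, the last possibly shorter. Lemma 3.1, applied to $A\cup T_j$, gives exceptional sets $Z_{h,j}$ with $\mathbb E_h|Z_{h,j}|=O(s/\kappa^2)$.

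Let $A_h$ consist of those $f\in A\setminus Z_{h,1}$ that are near no other member of $A\cup T_1$. This set is pairwise separated. Each member of $Z_{h,1}$ is near at most one member of $A\setminus Z_{h,1}$, so $|A\setminus A_h|\le2|Z_{h,1}|$.

For $j\ge2$, every near pair $(f,f')\in A_h\times T_j$ has an endpoint in $Z_{h,j}$. Charge the pair to $f'$ if $f'\in Z_{h,j}$, and to $f$ otherwise. No element is charged twice, because $A_h$ and $T_j\setminus Z_{h,j}$ are both pairwise separated. There are thus at most $|Z_{h,j}|$ such pairs. Each has $|w_{f'}|\le\|w_{T_{j-1}}\|_1/s$.

The bucket centers of the members of $A_h$ are at least $1/Q$ apart. Claim 2.4 and the Cauchy–Schwarz inequality give $\sum_{f\in A_h}\nu_h(f)\le\sqrt{2s}\,\epsilon$. Summing (1), we obtain

$$\mathbb E_h\sum_{f\in A_h}\operatorname{err}_h(f)\le\sqrt{2s}\,\epsilon+O(\kappa^{-2})\|w\|_1.$$

Let $\lambda:=\min_{f\in A}\operatorname{err}^*(f)$. Every $f\in A$ has $\Pr_h[\operatorname{err}_h(f)\ge\lambda]\ge c_1$. The left side is therefore at least $\lambda(c_1s-O(s/\kappa^2))\ge\lambda c_1s/2$.

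It follows that the $s$-th largest value of $\operatorname{err}^*$ is $O(\epsilon/\sqrt s+\|w\|_1/(s\kappa^2))$. Sum over $s\le2k$ and apply Lemma 3.3. $\square$

The algorithm first iterates estimation and thresholding, as in sparse matching pursuit (Berinde, Indyk & Ružić, 2008). This brings the $\ell_1$ error down to $O(\sqrt k\,\epsilon)$. At that point a collision probability of $k^{-1/2}$, rather than $1/k$, is enough for $\ell_\infty$ error $O(\epsilon)$.

For $\gamma\in[1/k,1]$, take the resolution $Q:=\lceil4/\gamma\rceil$ and a prime $p\in[N,2N]$. Let $\Sigma_2$ be the list of scalars $a_j/p$ from Lemma 3.2, with $\beta=2/Q$ and $J=\lceil Q\log p\rceil$.

**Algorithm 1** (Main algorithm).

1. Set $z\leftarrow0$.
2. Repeat $\lceil\log(1/\delta)\rceil$ times: subtract $z$ from the samples for $\Sigma_1$, run ESTIMATE to get $u$, and set $z\leftarrow H_k(z+u)$.
3. For the $\ell_1$ guarantee, return $z$.
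4. For the $\ell_\infty$ guarantee, subtract $z$ from the samples for $\Sigma_2$, run ESTIMATE to get $u$, and return $H_{2k}(z+u)$.

**Theorem 3.6** (Main result, formal version of Theorem 1.2). *Let $2\le k\le N$, $\delta\in(0,1/2)$ and $\gamma\in[1/k,1]$. For $v$ and $g$ as in Definition 1.1, put*

$$\mathcal E:=\|v_{-k}\|_1+\sqrt k\,\epsilon+\delta\|v\|_1.$$

*Algorithm 1 is deterministic and does not need to know $\epsilon$. Its sample points lie in $[0,1/\eta)$ and depend neither on the signal nor on $\delta$.*

*(a) Step 3 returns a $k$-sparse $z$ with $\|v-z\|_1\le C\mathcal E$. It uses $\Lambda k\log N$ samples and $\Lambda k\operatorname{polylog}(N/\delta)$ time, including the construction of the sample set.*

*(b) Step 4 returns a $2k$-sparse $z$ with $\|v-z\|_\infty\le C(\epsilon+\gamma\mathcal E)$. It uses $\Lambda(k+\gamma^{-2})\log N$ samples and $\Lambda(k/\gamma)\operatorname{polylog}(N/\delta)$ time, once $\Sigma_2$ has been computed in $\operatorname{poly}(N)$ time.*

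Theorem 1.2 is the case $\gamma=k^{-1/2}$ and $\delta=1/\operatorname{poly}(N)$. The case $\gamma=1/k$ gives the $\ell_\infty/\ell_1$ guarantee.

*Proof.* **Proof of Correctness.** Write $w:=v-z$. We subtract using Lemma 3.4 with accuracy $c\delta/k$, for a small constant $c$. ESTIMATE then sees $w$ with noise at most

$$\epsilon':=\epsilon+(c\delta/k)(\|v\|_1+\|w\|_1).$$

Consider one iteration and put $a:=z+u$, so that $a-v=u-w$. Let $S$ and $S'$ index the $k$ largest entries of $v$ and $a$ respectively. Since $\|a_{S\setminus S'}\|_1\le\|a_{S'\setminus S}\|_1$,

$$\|v_{S\setminus S'}\|_1\le\|v_{S'\setminus S}\|_1+\|(a-v)_{S\triangle S'}\|_1.$$

Together with Lemma 3.5, this gives

$$\|v-H_k(a)\|_1\le\|v_{-k}\|_1+2\|(a-v)_{S\cup S'}\|_1\le C\mathcal E+\tfrac12\|w\|_1,$$

because $\kappa$ is large and $c$ is small. Iterating from $w=v$ proves (a).

In Step 4 we therefore have $\|w\|_1=O(\mathcal E)$ and $\epsilon'=\epsilon+O(\gamma\mathcal E)$. By Lemma 3.2, two distinct frequencies are near under an $O(\gamma)$ fraction of the hashes. Inequality (1) and Markov's inequality give $\operatorname{err}^*(f)\le\epsilon'+O(\gamma)\|w\|_1$ for every $f$. Thus

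$$\rho:=\|z+u-v\|_\infty=O(\epsilon+\gamma\mathcal E).$$

At most $2k$ entries of $v$ exceed $\|v_{-k}\|_1/k$ in modulus. An index dropped by $H_{2k}$ therefore has $|v_f|\le\|v_{-k}\|_1/k+2\rho$. Since $\gamma\ge1/k$, this proves (b).

**Proof of Sample Complexity.** The list $\Sigma_1$ yields $\Lambda\log N$ pairs $(h,t)$ with $\Lambda k$ samples each. All iterations reuse these samples. The list $\Sigma_2$ yields $\Lambda\gamma^{-1}\log N$ pairs with $\Lambda/\gamma$ samples each.

**Proof of Running Time.** Subtraction costs $\Lambda k\operatorname{polylog}(N/\delta)$ per pair $(h,t)$. ESTIMATE costs $\Lambda k\operatorname{polylog}N$ for $\Sigma_1$ and $\Lambda\gamma^{-2}\operatorname{polylog}N$ for $\Sigma_2$. The bounds follow from $\gamma^{-2}\le k/\gamma$. $\square$

**Corollary 3.7** (High dimensions). *For signals $\sum_{f\in[M]^d}v_fe(\langle f,t\rangle)+g(t)$ on $[0,1)^d$, guarantee (a) holds with $k^{1+o(1)}d\log M$ samples and $k^{1+o(1)}\operatorname{poly}(d\log(M/\delta))$ time.*

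*Proof.* Restrict to $t=(s,Ms,\dots,M^{d-1}s)\bmod1$. This gives a signal in $s$ with the same coefficients and $N=M^d$. $\square$

## 4. Conclusion

Deterministic sparse Fourier recovery is possible in sublinear time with a single logarithm of the bandwidth in the sample count. The constants and the factor $\Lambda$ in our construction are far too large for practical use. We do not know whether $\Lambda$ can be made polylogarithmic in $k$, whether the same number of samples gives $\ell_2$ error $O(\epsilon)$, or whether part (b) can run in almost linear time without preprocessing.

# Appendix

**Roadmap.** Section A constructs the isolating multipliers. Section B proves Lemmas 3.3 and 3.4. Section C proves the lower bound.

## A. De-randomization

Section A.1 builds a code for the frequencies. Sections A.2 and A.3 select small sets of its positions. Section A.4 re-encodes each such set, and Section A.5 assembles the multipliers.

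Throughout, $A$ is a nonempty set of size at most $2^\kappa$. We *discard* members of $A$ only in the analysis. The constructions do not depend on $A$.

### A.1. Base Code

**Lemma A.1.** *In $\operatorname{polylog}N$ time one can construct rationals $\tau_i$, $i\in[n]$, with $n=O(\log N)$, such that:*

1. *for distinct $f,f'\in[N]$, at most $n/100$ indices have $\|\tau_i(f-f')\|_\circ\le10^{-3}$;*
2. *any $f\in[N]$ can be recovered in $\operatorname{polylog}N$ time from numbers $\theta_i$ that satisfy $\|\theta_i-\tau_if\|_\circ\le1/2000$ for all but $n/20$ indices.*

*Proof.* Let $P:=C\log N$ with $C$ large. The interval $[P,2P]$ contains $\Theta(P/\log P)$ primes, and this is at least $10^3\lceil\log N/\log P\rceil$. For each such prime $p$, list the numbers $a_j/p$ from Lemma 3.2, with $\beta=10^{-3}$ and $J=\lceil10^3\log2P\rceil$.

At most a $10^{-3}$ fraction of the primes divide $f-f'$. For each other prime, at most a $0.007$ fraction of its positions are close. This proves Part 1.

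For Part 2, choose for each $p$ the residue consistent with the most estimates, to within $1/2000$. At least three quarters of the primes have at most $J/5$ wrong estimates. For these primes the true residue scores at least $0.8J$, and any other residue scores at most $0.207J$. Now apply Fact 2.7 with $r=\lceil\log N/\log P\rceil$. $\square$

### A.2. Shortening a Code

Two strings are *far* if they differ in at least half of their positions. A *selector* of width $\omega$ from $I$ to $I'$ assigns to each position of $I'$ a tuple of at most $\omega$ positions of $I$. It turns a string indexed by $I$ into a string indexed by $I'$, whose symbols are tuples.

Let $b$ be a power of two in $[\kappa^{0.01},2\kappa^{0.01}]$.

**Lemma A.2** (One step). *Let $\ell\ge8b^3$. There is an explicit list of $2^s$ selectors from $\{0,1\}^\ell$ to $\{0,1\}^{\ell'}$, of width $\kappa^{O(1)}$, with*

$$\ell'\le\Big(1-\frac1{2b}\Big)\ell,\qquad s+\ell'\le\ell+O(\ell/b^2+b^2).$$

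*For any strings $(X(f))_{f\in A}$ over any alphabet, one can discard members of $A$ for each selector, on average at most a $10\kappa^{-3}$ fraction, so that far pairs of retained members stay far.*

*Proof.* **Construction.** Put $w:=\lceil\ell/(b^2-b)\rceil$. Append dummy bits to the positions so that they have $(b^2-b)w$ bits. This preserves relative distances.

A seed $y$ assigns $w$ bits to each point of $\mathbb F_b^2$. There are $M:=b^{400}\ge\kappa^4$ polynomials $\phi$ over $\mathbb F_b$ of degree below $400$. Let $S_\phi$ be the complement of the graph of $\phi$, and let $\pi_\phi(y):=y|_{S_\phi}$, which is a position. For $\psi\ne\phi$ we have $|S_\phi\cap S_\psi|\le b^2-2b+400$.

A selector is indexed by $\phi$ and by the bits of $y$ on the graph of $\phi$. Hence $s=\log M+bw$.

The selector first forms an intermediate string indexed by pairs $(\psi,u)$, where $u\in\{0,1\}^{(b^2-2b+400)w}$. For $\psi\ne\phi$, this entry reads position $\pi_\psi(y)$, with a prefix of $u$ supplying the bits on $S_\phi\cap S_\psi$. For $\psi=\phi$, it reads a fixed position. Add a dummy bit if needed so that the number $\ell'$ of index bits is even. Then place a $(1/M)$-expander on these indices. The final symbol at a vertex is the tuple of intermediate symbols at its neighbors, as in Alon et al. (1992).

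The width is $\operatorname{poly}(M)=\kappa^{O(1)}$. Since $(b^2-b)w\le\ell+b^2$,

$$\ell'\le\ell+b^2+\log M+1-(b-400)w.$$

Both parameter bounds follow from $\ell/b^2\le w\le2\ell/b^2$ and $\ell\ge8b^3$.

**Analysis.** Take $f$ and $y$ uniform and independent, and put $V_\phi:=X(f)_{\pi_\phi(y)}$. By the chain rule for Shannon entropy,

$$\sum_\phi H\big(V_\phi\mid y,(V_\psi)_{\psi\ne\phi}\big)\le H\big((V_\phi)_\phi\mid y\big)\le\kappa.$$

Guessing the most likely value of a random variable fails with probability at most its entropy. So there is a rule that guesses $V_\phi$ from $\phi$, $y$ and the other $V_\psi$, with average error at most $\kappa/M\le\kappa^{-3}$.

For a fixed selector, the remaining bits of $y$ range over all positions. Discard $f$ if the rule errs on more than a tenth of them. Markov's inequality gives the stated fraction.

If two retained strings are far, their guesses differ on at least a $0.3$ fraction of positions. At each of these, the two strings differ at some $\pi_\psi(y)$ with $\psi\ne\phi$. By a union bound over $\psi$, their intermediate strings differ on a set of density at least $0.3/M$. By (2), the vertices with no neighbor in that set have density at most $M^{-2}/(0.3/M)\le1/2$. The final strings are therefore far. $\square$

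### A.3. Linearly Many Small Sets

**Lemma A.3.** *In $\Lambda\operatorname{poly}(n)$ time one can list at most $\Lambda n$ sets $E\subseteq[n]$, each of size $2^{O(\kappa^{0.03})}$, with the following property. Suppose that strings $(X(f))_{f\in A}$ of length $n$ pairwise agree in at most $n/100$ positions. After discarding, on average over $E$, an $O(\kappa^{-2})$ fraction of $A$, their restrictions to $E$ are pairwise distinct.*

*Proof.* Let $d:=\lceil C\kappa\rceil$ with $C$ large. If $n\le8^d$, put $\ell_0:=\lceil\log n\rceil$ and $q:=1$. Otherwise put $\ell_0:=3d$ and $q:=\lceil\sqrt{n/8^d}\rceil$.

Repeat the positions cyclically up to length $q^22^{\ell_0}\le4n$. Split them into groups of size $2^{\ell_0}$, indexed by $\mathbb Z_q^2$. Two strings now agree on at most a $1/50$ fraction of positions. They are thus far in all but a $1/25$ fraction of the groups.

**Inside a group.** Compose the selectors of Lemma A.2 until $\ell<8b^3$. This takes $O(b\log\kappa)$ steps, and the successive values of $\ell$ sum to at most $2b\ell_0$. The seed lengths telescope to

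$$s\le\ell_0+O(\ell_0/b+b^3\log\kappa)=\ell_0+O(\kappa^{0.99}).$$

Add unused seed bits if needed so that $s\ge\ell_0$. Each seed $y\in\{0,1\}^s$ reads a set $E_y$ of at most $2^{8b^3}\kappa^{O(b\log\kappa)}=2^{O(\kappa^{0.03})}$ positions of the group. In any group, the steps together discard an average fraction $O(b\kappa^{-3}\log\kappa)\le\kappa^{-2}$. Retained far pairs differ on $E_y$. If $q=1$, we are done.

**Across groups.** For $a_1\in\mathbb Z_q^2$ and $y\in\{0,1\}^s$, use the first $3(d-1)$ bits of $y$ to take a walk $a_1,\dots,a_d$ in the graph of Fact 2.5(1). Let $E$ be the union of the copies of $E_y$ in these groups. The number of sets is $q^22^s\le\Lambda n$.

For fixed $y$, the map $a_1\mapsto a_j$ is a permutation. Each pair $(a_j,y)$ is therefore uniformly distributed, even though $y$ drives the walk.

Discard $f$ in two cases.

- It was discarded in more than $d/5$ of the visited groups. By Markov's inequality, this removes an average fraction of at most $5\kappa^{-2}$.
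- Some $f'\ne f$ fails to be far from $f$ in at least $d/2$ visits. By Fact 2.5(2) and a union bound over $f'$, this has probability at most $2^{-\kappa}$.

Two remaining members are both retained in at least $3d/5$ visits, and they are far in more than $d/2$ visits. Some visit has both properties, so they differ on $E$. $\square$

**Lemma A.4.** *Apply Lemma A.3 with the $n$ of Lemma A.1. There is $\theta=2^{-O(\kappa^{0.03})}$ such that every $A\subseteq[N]$ of size at most $2^\kappa$ has subsets $A_E$ with $\mathbb E_E|A\setminus A_E|=O(|A|/\kappa^2)$ and*

$$\max_{i\in E}\|\tau_i(f-f')\|_\circ\ge\theta\quad\text{for all distinct }f,f'\in A_E.$$

*Proof.* Cut the circle into $1000$ equal arcs, with a uniformly random rotation. Let $X(f)_i$ be the arc containing $\tau_if$. By Lemma A.1, Lemma A.3 applies for every rotation.

Also discard $f$ if some $\tau_if$ with $i\in E$ lies within $\theta$ of an endpoint. This has probability at most $2000\theta|E|\le\kappa^{-2}$ for a suitable $\theta$. Fix a rotation for which the total loss is at most its mean. $\square$

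### A.4. Local Multipliers

Recall that $Q=2^{\lceil\kappa^{0.03}\rceil}$, and put $Q_0:=\lfloor Q/\kappa^3\rfloor$.

**Lemma A.5.** *For each set $E$ there are explicit rationals $\sigma_u$, $u\in\{0,1\}^\ell$, with $\ell=O(\kappa^{0.06})$, such that*

$$\max_{i\in E}\|\tau_i\Delta\|_\circ\ge\theta\quad\Longrightarrow\quad\Pr_u\big[\|\sigma_u\Delta\|_\circ\le1/Q_0\big]\le C/Q_0.$$

*Proof.* Let $M:=Q_0!$, and let $L$ be the least power of two above $MQ_0/\theta$. First take $\sigma:=\sum_{i\in E}c_i\tau_i/M$ with independent uniform $c_i\in[L]$.

Suppose $\|\tau_i\Delta\|_\circ\ge\theta$. For $1\le j\le Q_0$ the number $M/j$ is an integer, so $\|j\tau_i\Delta/M\|_\circ\ge\theta/M$. Averaging over $c_i$ gives

$$|\mathbb E\,e(j\sigma\Delta)|\le M/(2L\theta)\le1/Q_0.$$

Let $J:=\lfloor Q_0/4\rfloor$. The Fejér kernel $\sum_{|j|<J}(1-|j|/J)e(jx)$ is nonnegative, and it is at least $J/3$ when $\|x\|_\circ\le2/Q_0$. Its expectation at $x=\sigma\Delta$ is at most $2$. Thus $\Pr[\|\sigma\Delta\|_\circ\le2/Q_0]\le6/J$.

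In terms of the bits of the $c_i$, the number $\sigma\Delta$ is a subset sum of $R:=|E|\log L=2^{O(\kappa^{0.03})}$ reals. Rounding these reals to multiples of $1/W$, where $W:=RQ_0$, changes each subset sum by at most $1/(2Q_0)$. Define $\sigma_u$ by generating the bits with Fact 2.6. The probability in the lemma is then at most $6/J+1/W$. $\square$

### A.5. Putting It All Together

*Proof of Lemma 3.1.* **Construction.** Put

$$Q_1:=Q/\kappa^{10},\qquad m_1:=\lceil\kappa/\log Q_1\rceil+\lceil\kappa^{0.8}\rceil\le\kappa.$$

Take a prime $q\in[\sqrt\kappa,2\sqrt\kappa]$, so that $\ell\le q$. Let $S_1,\dots,S_{m_1}\subseteq[\ell]\times\mathbb F_q$ be the graphs over $[\ell]$ of distinct affine functions. Each $S_i$ meets at most $\ell q$ of the others, each in one point.

For $y\in\{0,1\}^{[\ell]\times\mathbb F_q}$, let $\pi_i(y):=y|_{S_i}\in\{0,1\}^\ell$ and

$$U_i(y):=\{\pi_j(y'):j<i,\ y'=y\text{ outside }S_i\}.$$

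This set does not depend on $y|_{S_i}$. It consists of $\pi_1(y),\dots,\pi_{i-1}(y)$ and at most $\ell q$ further elements.

Let $r:=\lceil\kappa^{0.3}\rceil$. For each $E$, each $y$ and each sequence $i_1,\dots,i_r\in\{1,\dots,m_1\}$, put into $\Sigma_1$ the multiplier $(\sigma_u)_{u\in U}$, where

$$U:=\{\pi_1(y),\dots,\pi_{m_1}(y)\}\cup U_{i_1}(y)\cup\dots\cup U_{i_r}(y).$$

Pad it with zeros to length $m:=m_1+r\ell q=\kappa/\log Q_1+O(\kappa^{0.86})\le\kappa$. Each $E$ contributes $2^{\ell q}m_1^r\le\Lambda$ multipliers. Moreover,

$$m\log B=\kappa\,\frac{\log Q+3\log\kappa}{\log Q-10\log\kappa}+O(\kappa^{0.89})=\kappa+O(\kappa^{0.97}\log\kappa).$$

Thus $B^m\le\Lambda k$. All numbers involved have $\Lambda\operatorname{polylog}N$ bits, and the time bound follows.

**Isolation.** Fix $E$, and cut the circle into $Q_0$ equal arcs with any rotation. The symbol of $f$ at $u$ is the arc containing $\sigma_uf$. By Lemma A.5, two distinct members of $A_E$ agree at a uniform $u$ with probability at most $C/Q_0$.

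Take $f\in A_E$ and $y$ uniformly. Define three sets of members of $A_E$:

- $K_i$ contains those that agree with $f$ at $\pi_1(y),\dots,\pi_i(y)$;
- $\widetilde K_i\subseteq K_{i-1}$ contains those that agree with $f$ on $U_i(y)$;
- $\widetilde K_i^+:=\widetilde K_i\cap K_i$.

Let $\rho_i:=|K_i|/|K_{i-1}|$ and $\widetilde\rho_i:=|\widetilde K_i^+|/|\widetilde K_i|$. We claim that

$$\mathbb E\,\frac{\rho_i}{\widetilde\rho_i}\le1,\qquad\mathbb E\,\frac{|\widetilde K_i^+|-1}{|\widetilde K_i|}\le\frac C{Q_0}.\tag{3}$$

For the first bound, condition on $y$ and $\widetilde K_i$, which fixes $K_{i-1}$. Both ratios are then functions of the symbol $a$ of $f$ at $\pi_i(y)$, and this symbol has probability $\widetilde\rho_i(a)$. The conditional expectation is at most $\sum_a\rho_i(a)\le1$. For the second bound, condition on $f$ and on $y$ outside $S_i$. This fixes $\widetilde K_i$ and leaves $\pi_i(y)$ uniform.

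By Markov's inequality, with probability at least $1-2\kappa^{-2}$, neither quantity in (3) exceeds $\kappa^3$ times its bound for any $i$. Assume this event. Whenever $|\widetilde K_i^+|\ge2$, we then have

$$\rho_i\le\kappa^3\widetilde\rho_i\le2C\kappa^6/Q_0\le1/Q_1.$$

Every $\rho_i$ is at most $1$, and $\prod_i\rho_i\ge2^{-\kappa}$. So $|\widetilde K_i^+|\ge2$ holds for at most $\kappa/\log Q_1$ indices. At least $\kappa^{0.8}$ indices therefore have $\widetilde K_i^+=\{f\}$.

The indices $i_1,\dots,i_r$ miss all of these with probability at most $\exp(-\kappa^{0.1})$. Otherwise $f$ differs on $U$ from every other member of $A_E$.

Finally, choose the rotation uniformly. Some $\sigma_uf$ with $u\in U$ lies within $4/Q$ of an endpoint with probability at most $8mQ_0/Q\le8\kappa^{-2}$. Outside these exceptional events, $f$ is separated from every other member of $A_E$. Fix a rotation whose loss is at most the mean, and add the loss from Lemma A.4. $\square$

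## B. Sub-linear Time Algorithm

Sections B.1 to B.4 prove Lemma 3.3. Section B.5 proves Lemma 3.4.

### B.1. Hashes and Shifts

Pair every $\sigma\in\Sigma$ with every offset $a/(\kappa^2B)$, $a\in[\kappa^2]$. Repeat this list cyclically up to the next multiple of the code length $n$ from Lemma A.1. The result is $\mathcal H$. The repetition at most doubles the probability of each entry.

Call $f$ *interior* for $h$ if moving each coordinate of $f\sigma$ by at most $1/(4\kappa^2B)$ cannot change its bucket. Each coordinate rules out at most one offset. So every $f$ is interior for all but a $2/\kappa$ fraction of $\mathcal H$.

Split $\mathcal H$ into *batches* $(h_i)_{i\in[n]}$. Fix a simple $d$-regular $c_0$-expander $\Gamma$ on $[n]$, with $d$ constant, using Fact 2.5(3). The constant in Lemma A.1 can be chosen so that $n$ is large enough.

The *targets* of $h_i$ are $\tau_i$ and the coordinates of the multipliers of its $d$ neighbors. List the numbers $2^a\rho$, for every target $\rho$ and every $0\le a\le\lceil\log(\kappa^2B)\rceil$. There are $O(m\log B)=O(\kappa)$ of them. Arrange them in an $r\times r$ matrix $M$ with $r=O(\sqrt\kappa)$, padded with zeros, and put

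$$\mathcal T_{h_i}:=(p^\top Mq)_{p,q\in\{0,1\}^r}.$$

This list has $4^r\le\Lambda$ shifts.

### B.2. One-Sparse Recovery

The next proof combines the usual self-correction of a bilinear form with dyadic phase estimation.

**Lemma B.1.** *In $\Lambda$ time per bucket, one can compute an estimate for each target $\rho$ with the following property. If $|w_f|>1000\operatorname{err}_h(f)$, the estimate in bucket $h(f)$ is within $1/(20\kappa^2B)$ of $f\rho$ modulo $1$.*

*Proof.* Write $Y_t:=Y_{h,t}(h(f))$. Call $t$ bad if $|Y_t-w_fe(ft)G_h(f)|>|w_f|/200$. At most a $1/25$ fraction of the shifts are bad. Every other shift has relative error at most $0.01$.

Fix an entry $M_{ij}$, and partition the shifts into quadruples by fixing all bits except $p_i$ and $q_j$. In each quadruple,

$$t_{11}-t_{10}-t_{01}+t_{00}=M_{ij}.$$

At least $21/25$ of the quadruples contain no bad shift. For these, the product $Y_{t_{11}}\overline{Y_{t_{10}}}\,\overline{Y_{t_{01}}}Y_{t_{00}}$, scaled to modulus $1$, is within $0.05$ of $e(fM_{ij})$. The median over all quadruples thus determines $fM_{ij}$ modulo $1$ to within $1/20$.

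For each target, now work downward in $a$. Halving the current estimate of $2^{a+1}f\rho$ gives two antipodal points. Choose the one closer to the direct estimate of $2^af\rho$. Each step halves the error. $\square$

### B.3. Linking and Clustering

Fix a batch, and make a node $(i,\beta)$ for each bucket $\beta$ of each $h_i$. The estimate for $\tau_i$ is the node's *label*. For each neighbor $i'$ of $i$, round the estimates for the multiplier of $h_{i'}$ as in Definition 2.1. This gives a pointer to a bucket of $h_{i'}$.

Join two nodes when they point to each other. The resulting *link graph* is simple and has degree at most $d$.

For each node, do the following.

1. Take the subgraph induced by the ball of radius $3\log n$ around it. This has $\operatorname{poly}(n)$ nodes.
2. Apply Fact 2.8 with $\alpha=Cc_0$. From each output set, remove the nodes of degree below $d/2$ in this subgraph.
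3. For each resulting set, form a word of length $n$. Its $i$-th entry is the label of the set's node over $i$ if there is exactly one, and $0$ otherwise. Decode the word by Lemma A.1, and report the result if it lies in $[N]$.

Call $i$ *good* for $f$ if $f$ is interior for $h_i$ and $|w_f|>1000\operatorname{err}_{h_i}(f)$.

**Lemma B.2.** *If all but at most $c_0n$ indices are good for $f$, the batch reports $f$.*

*Proof.* **A core of small diameter.** Let $Z_0$ be the set of indices that are not good. Start with $Z=Z_0$, and repeatedly add an index that has more than $d/2$ neighbors in $Z$. If $Z_0$ is empty, nothing is added. Otherwise, suppose that $|Z|$ reaches $2|Z_0|$. At that moment $E(Z,Z)\ge d|Z|/2$, while (2) gives $E(Z,Z)\le3c_0d|Z|$. This is a contradiction.

The final complement $W$ of $Z$ therefore has size at least $(1-2c_0)n$. It induces a subgraph of minimum degree at least $d/2$.

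Let $S\subseteq W$, and let $S'$ be its set of neighbors in $W$. Then $E(S,S')\ge d|S|/2$, so (2) forces either $|S'|>n/4$ or $|S'|\ge2|S|$. Also by (2), any two sets larger than $n/4$ are joined by an edge. Hence $\Gamma[W]$ has diameter at most $3\log n$.

Identify $i\in W$ with the node $(i,h_i(f))$. By Lemma B.1 and interiority, these nodes induce exactly $\Gamma[W]$ in the link graph. The ball around any one of them contains $W$. We work in that ball.

**The core is a cluster.** We have

$$E(W,W)\ge d|W|-d(n-|W|)\ge(1-4c_0)dn,$$

and all degrees are at most $d$. So at most $4c_0dn$ edges leave $W$, and $d|S|-4c_0dn\le\operatorname{vol}(S)\le d|S|$ for every $S\subseteq W$.

The ratio $r=\operatorname{vol}(S)/\operatorname{vol}(W)$ is thus $|S|/n+O(c_0)$. By (2),

$$E(S,W\setminus S)\ge(r(1-r)-O(c_0))\operatorname{vol}(W).$$

So $W$ is a $Cc_0$-cluster.

**Decoding.** Some output set $U$ has $\operatorname{vol}(U\triangle W)=O(c_0)dn$. After the removal in Step 2, every node of $U\triangle W$ has degree at least $d/2$. Hence $|U\triangle W|=O(c_0)n$.

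The labels on $W$ are accurate by Lemma B.1. For $c_0$ small, the word therefore has at most $n/20$ wrong entries, and Lemma A.1 returns $f$. $\square$

### B.4. The Guarantee of ESTIMATE

*Proof of Lemma 3.3.* Keep the frequencies that are reported by at least half of the batches. For each of them, set

$$u_f:=\operatorname*{median}_{h\in\mathcal H}\ \frac{\mathbb E_{t\in\mathcal T_h}[Y_{h,t}(h(f))\,e(-ft)]}{G_h(f)}.$$

Set $u_f:=0$ elsewhere.

The term for $h$ is within $2\operatorname{err}_h(f)$ of $w_f$. So every kept frequency has $|u_f-w_f|\le2\sqrt2\operatorname{err}^*(f)$.

Suppose that $|w_f|>1000\operatorname{err}^*(f)$. Then the fraction of hashes that are not good for $f$ is at most $c_1+2/\kappa\le c_0/5$. By Markov's inequality and Lemma B.2, at least four fifths of the batches report $f$, so $f$ is kept. This proves the error bound for all $f$.

Each batch takes $\Lambda B^m\operatorname{polylog}N$ time and reports at most $B^m\operatorname{poly}(n)$ frequencies. At most twice that many frequencies are kept. Each median costs $\Lambda|\mathcal H|\operatorname{polylog}N$, which gives the time bound. $\square$

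### B.5. Evaluating the Current Estimate

*Proof of Lemma 3.4.* The hypotheses give $m=O(\kappa^{0.97})$. Normalize so that $\|z\|_1=1$, and let $P:=\lceil C\log(k/\delta)\rceil$. If $P\ge k$, direct summation is fast enough. We may therefore assume $\log P\le\kappa$.

Round $z_fe(ft)$ and each $e(f\sigma_i)$ to $2^{-P}\mathbb Z[\mathbf i]$. This changes every output by $O(kdm2^{-P})\le\delta$. After clearing powers of $2^P$, we must compute the sums

$$\sum_fb_f\prod_ia_{f,i}^{j_i},\qquad j\in[d]^m,\tag{4}$$

over the Gaussian integers.

These sums have modulus below $W/2$ for some integer $W=2^{O(dmP)}$. They can be read off from their images under the ring map $\mathbb Z[\mathbf i]\to\mathbb Z/(W^2+1)$ that sends $\mathbf i$ to $W$.

To compute (4) modulo $R$, lift the inputs to $[R]$. The integer sums are then below $kR^{dm}$. By Chebyshev's bound, they are determined by their residues modulo the primes up to $O(dm\log R+\kappa)$.

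Apply this reduction twice, starting from $R=W^2+1$. The first round gives primes of size $O((dm)^2P+\kappa)$. The second gives primes $p=O(dm\kappa)$. There are at most $\Lambda P$ instances in total.

For one instance, add the weights $b_f$ into a table indexed by $a_f\in\mathbb F_p^m$. Then apply the $d\times p$ matrix $(a^j)$ along each of the $m$ axes. The number of field operations is

$$O(km)+m\,(Cdm\kappa)^{m+1}\le\Lambda k,$$

because $d^m\le\Lambda k$ and $m\log(Cm\kappa)=O(\kappa^{0.97}\log\kappa)$. The reductions and the Chinese remaindering cost $\Lambda\operatorname{poly}(P)$ per input and per output. $\square$

## C. Lower Bound

A standard pigeonhole argument shows that one logarithm of the bandwidth is necessary.

**Theorem C.1.** *Fix $c\ge0$ and let $2\le k\le N$. Suppose that a deterministic algorithm, possibly adaptive and given $\epsilon$, guarantees*

$$\|v-z\|_\infty\le k^c\epsilon+\|v\|_1/(4k)$$

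*for every $k$-sparse $v$ and all noise bounded by $\epsilon$. Then it makes $\Omega(k\log(2N/k)/\log k)$ queries in the worst case. In particular, it makes $\Omega(k\log N/\log^2k)$ queries.*

*Proof.* Let $\epsilon:=1/(4k^c)$, and run the algorithm on $x\equiv0$. Let $S$ be its set of queries and $z$ its output. The guarantee for $v=0$ gives $\|z\|_\infty\le1/4$.

For each $A\subseteq[N]$ of size $s:=\lfloor k/2\rfloor$, the signal $\sum_{f\in A}e(ft)$ takes values in the disc of radius $k$. Cover this disc by $k^{O(1)}$ cells of diameter $\epsilon$.

Suppose that $\binom Ns$ exceeds the number $k^{O(|S|)}$ of cell patterns on $S$. Then two sets $A\ne A'$ give signals within $\epsilon$ of each other on $S$. For $v=\mathbf 1_A-\mathbf 1_{A'}$, the noise can cancel all these samples, so the algorithm again outputs $z$. Its guarantee gives $\|v-z\|_\infty\le1/2$. This contradicts $\|v\|_\infty=1$.

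Hence $k^{O(|S|)}\ge\binom Ns\ge(2N/k)^s$, which is the first bound. The second follows from $\log N\le2\log k\cdot\log(2N/k)$. $\square$

When $\delta$ is a sufficiently small multiple of $1/k$, both parts of Theorem 3.6 satisfy this hypothesis. So part (a), and part (b) with $\gamma=k^{-1/2}$, use the optimal number of samples up to a factor $k^{o(1)}$ that does not depend on $N$.
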